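# Second-Order Lossy Transmission of Independent Sources over Two-Way Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Alajaji and Linder found the largest rate $r^*$ at which independent memoryless sources can be exchanged within given distortions over a two-way channel whose Shannon inner and outer bounds coincide. For finite alphabets and interior distortion levels, we refine their theorem to second order. When $r^*N-\ell\sqrt N$ source symbols are sent in $N$ channel uses, we bound the limiting probability of meeting both distortion levels by the values of two Gaussian control problems. The two values agree for channels with Shannon's symmetry, pairs of one-way channels, modulo-additive channels, and whenever the optimal input distribution is unique. For a unique optimal input with a nonsingular dispersion matrix, adaptation strictly improves the second-order term exactly when the capacity region has a slanted one-sided tangent at the operating point. Under expected distortion, adaptive codes approach the limit within $o(N^{-1/2})$, which non-adaptive codes cannot always do.

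## I. Introduction

In Shannon's two-way channel (TWC) [1], two terminals transmit and receive at the same time, and each may adapt its next input to what it has received. For many channels of interest, adaptation leaves the capacity region unchanged. It can still matter at finite blocklengths. A source block may be harder to compress, or the noise heavier, in one direction than in the other, and terminals that discover this can redivide the remaining channel uses. This paper quantifies that effect for lossy transmission.

Weng, Alajaji and Linder [2, Theorem 3] showed that independent sources can be sent at $r$ symbols per channel use if and only if $r$ times their pair of rate-distortion (RD) functions lies in the capacity region. Their theorem is stated for channels on which Shannon's inner bound is tight. Its proof uses the coincidence of the inner and outer bounds, and this is the hypothesis adopted here. Separation for independent sources holds more generally in unicast networks [3], and the theorem was extended to several classes of correlated sources in [4]. These results are all of first order, as is the strong converse for channel coding under a tight cut-set bound [5].

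For one-way channels without feedback, the second-order term of joint source-channel coding is known [6], [7]. Wagner, Shende and Altuğ [8] showed that feedback can improve second-order channel coding rates by switching among optimal inputs of different variances, and they related this to controlled diffusions. Scarlett and Tan [9] used tangential changes of the input distribution in a second-order multiple-access problem without feedback. We use both ideas, together with stop-feedback codes [10].

We first prove second-order achievability and converse bounds for every finite TWC whose Shannon bounds coincide and whose two directions have positive capacity. They match for the classes listed in Theorem 5. No free feedback link is assumed, so all coordination passes through the TWC. When the optimal input is unique and the boundary is smooth at the operating point, the fluctuations of both sources and both directions merge into a single Gaussian variable.

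We then compare adaptive and non-adaptive codes. At first order, the system behaves like two parallel one-way systems [2]. Theorems 7 and 8 give conditions under which this fails at second order.

Section II contains the model and the coding theorem. Section III gives closed forms, Section IV treats the benefit of adaptation, and Section V concludes.

## II. Second-Order Lossy Transmission over Two-Way Channels

### A. System Model

All alphabets are finite, logarithms are binary, and $\{i,j\}=\{1,2\}$. Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\Phi$ is the standard normal distribution function.

The TWC is memoryless with law $W(y|x)$, where $x=(x_1,x_2)$ and $y=(y_1,y_2)$. Its marginals are $W_j(y_j|x)$. The sources $U_1,U_2$ are memoryless and independent of each other. In a $(K,N)$ code, terminal $i$ sends $X_{it}=f_{it}(U_i^K,Y_i^{t-1})$ for $t\le N$, and terminal $j$ computes $\hat U_i^K$ from $(U_j^K,Y_j^N)$. The code is *non-adaptive* if each $X_{it}$ depends on $U_i^K$ only. Block distortion is the average of a finite-valued measure $d_i\ge0$.

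**Definition 1.** A code *succeeds* when $d_i(U_i^K,\hat U_i^K)\le D_i$ for both $i$. The largest success probability of a $(K,N)$ code is $p^*(K,N)$.

Shared randomness does not increase $p^*$, so we use it freely.

*Sources.* We assume $\mathbb E\min_{\hat u}d_i(U_i,\hat u)<D_i<\min_{\hat u}\mathbb E\,d_i(U_i,\hat u)$. The RD function of $U_i$ then has a value $R_i>0$ and a derivative $-\beta_i<0$ at $D_i$ [11]. Let $\hat U_i^*$ have an optimal output distribution, and put
$$\jmath_i(u)=-\log\mathbb E\,2^{-\beta_i(d_i(u,\hat U_i^*)-D_i)},\qquad J_i=\sum_{k=1}^K\jmath_i(U_{ik}).$$
Write $\mathbf R=(R_1,R_2)$, $\mathbf J=(J_1,J_2)$ and $V_{\rm s}=\operatorname{diag}(\operatorname{Var}\jmath_1(U_1),\operatorname{Var}\jmath_2(U_2))$. We use two facts from [12].

- **(S1)** $\mathbb E\,\jmath_i(U_i)=R_i$, and $\mathbb E\,2^{\jmath_i(U_i)-\beta_i(d_i(U_i,\hat u)-D_i)}\le1$ for every $\hat u$.
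- **(S2)** With probability tending to one, $U_i^K$ is such that $K$ independent copies of $\hat U_i^*$ fall within distortion $D_i$ of it with probability at least $2^{-J_i-O(\log K)}$.

By (S2), a random codebook gives a description of $L_i=\lceil J_i+K^{1/3}\rceil^+$ bits that meets $D_i$ with probability tending to one.

*Channel.* For an input distribution $P$, define the information density $\boldsymbol\imath_P$ by
$$\imath_{P,i}(x,y)=\log\frac{W_j(y_j|x)}{P_{Y_j|X_j}(y_j|x_j)} .$$
Its mean $\mathbf I(P)=(I(X_1;Y_2|X_2),I(X_2;Y_1|X_1))$ is concave in $P$ [1]. Shannon's outer bound is the set of nonnegative pairs dominated by some $\mathbf I(P)$.

A *time-shared input* uses a shared finite-valued variable $S$ to select a product distribution $P_S$. Its information density is $\boldsymbol\imath_{P_S}$. Shannon's inner bound is the set of means of these densities. This set is closed downwards, because holding one input fixed gives the points on the axes.

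Throughout, **the two bounds are assumed to equal one region** $\mathcal C$, with
$$r^*=\max\{r:r\mathbf R\in\mathcal C\}>0 .$$
This is the rate found in [2]. We call $\mathbf c=r^*\mathbf R$ the operating point.

The following facts about random codes drawn from time-shared inputs are standard.

- **(C1)** An untransmitted codeword has information density above $\theta$ with probability at most $2^{-\theta}$. In a block of length $n$, we decode with $\theta$ equal to the message length plus $3\log n$.
- **(C2)** For $\mathbf a\in\mathcal C$, $n$ uses deliver $\lfloor na_i-\sqrt n\log n\rfloor^+$ bits from each terminal $i$. The error probability vanishes uniformly in $\mathbf a$ by Chebyshev's inequality, since the densities have uniformly bounded variance. For fixed $\mathbf a$ it is $O(n^{-2})$ by Hoeffding's inequality.
- **(C3)** As both directions have positive capacity, $O(\log n)$ bits can be exchanged in $O(\log n)$ uses with error probability at most $n^{-3}$.

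*Geometry at the operating point.* Since $\mathbf c>0$, the outward normal cone of $\mathcal C$ at $\mathbf c$ consists of nonnegative vectors. It has one extreme ray at a smooth point and two at a corner. Let $\Lambda$ have one row $\lambda$ for each extreme ray, scaled so that $\Lambda\mathbf R=\mathbf 1$. Then $\Lambda\mathbf a\le r^*\mathbf 1$ on $\mathcal C$.

Let $\mathcal F$ be the smallest face of $\mathcal C$ containing $\mathbf c$. It is either $\{\mathbf c\}$ or a segment with $\mathbf c$ in its relative interior.

If $\mathbf a\in\mathcal F$ and $\mathbf I(P)\ge\mathbf a$, then $\Lambda\mathbf I(P)=r^*\mathbf 1$. We then call $(\mathbf a,V(P))$ an *operating pair*, where
$$V(P)=\operatorname{Cov}(\Lambda\boldsymbol\imath_P(X,Y)).$$
Let $\mathcal A_{\rm out}$ be the convex hull of all operating pairs, and $\mathcal A_{\rm in}$ the convex hull of those with $P$ a product distribution. Every $\mathbf a\in\mathcal F$ occurs as a first component in $\mathcal A_{\rm in}$, because $\mathbf a$ is the mean of a time-shared input and $\mathcal F$ is a face.

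**Definition 2.** Start from $\mathbf s_0=0$ and $\mathbf z_0\sim\mathcal N(0,r^*\Lambda V_{\rm s}\Lambda^{\mathsf T})$. At step $k=1,\dots,T$, a *policy* chooses $(\mathbf a_k,V_k)\in\mathcal A$ as a finite-valued Borel function of the past states. The state becomes
$$\mathbf s_k=\mathbf s_{k-1}+\frac{\mathbf a_k-\mathbf c}{T},\qquad \mathbf z_k=\mathbf z_{k-1}+(V_k/T)^{1/2}\boldsymbol\xi_k ,$$
with fresh standard Gaussian vectors $\boldsymbol\xi_k$. For $\mathcal A=\mathcal A_{\rm in}$ and $\mathcal A=\mathcal A_{\rm out}$ respectively, $F_{\rm in}(\ell)$ and $F_{\rm out}(\ell)$ denote
$$\sup_{T,\ \text{policy}}\Pr[\mathbf s_T\ge0,\ \mathbf z_T\le\ell\mathbf 1].$$

Here $\mathbf s$ tracks the first-order rates, and $\mathbf z$ is the weighted backlog of undelivered bits in units of $\sqrt N$.

### B. Necessary and Sufficient Second-Order Conditions

We consider sequences of pairs $(K,N)$, both tending to infinity, with
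$$\frac{r^*N-K}{\sqrt N}\to\ell. \tag{1}$$
The first lemma uses stop-feedback decoding [10] within a fixed blocklength. Each direction then delivers about as many bits as its noise realization permits.

**Lemma 1 (Variable-Rate Exchange).** Fix a time-shared input with information density $\boldsymbol\imath$ and mean $\mathbf I$, and give each terminal an arbitrary infinite bit string. There is a scheme of at most $n$ channel uses with the following property. Except with probability $O(1/n)$, it delivers the first $B_i$ bits of string $i$, both terminals know $\mathbf B=(B_1,B_2)$, and
$$\mathbf B=\sum_{t=1}^n\boldsymbol\imath_t+O(n^{1/3}),$$
where the $\boldsymbol\imath_t$ are independent copies of $\boldsymbol\imath$.

*Proof.* Put $m=\lceil n^{1/3}\rceil$ and devote $n'=n-m$ uses to data. The data times $n'-km$, $0\le k\le n^{1/5}$, are checkpoints. After each checkpoint the terminals exchange one control bit by (C3). For large $n$ this takes fewer than $m$ uses in all. All codewords are drawn from the given input, with one shared i.i.d. sequence of $S$.

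If $I_i=0$, then $\imath_i=0$ almost surely, terminal $i$ sends a dummy codeword, and $B_i=0$. Otherwise terminal $i$ starts sending a length-$n'$ codeword for its first
$$b_i=\lfloor n'I_i-\sqrt n\log n\rfloor$$
bits. At each checkpoint, terminal $j$ applies the test (C1) to the outputs so far and reports whether it has decoded. Let $t_i$ be the first checkpoint at which it has. Terminal $i$ then switches to a fresh codebook of length $n'-t_i$ and sends its next $\lfloor(n'-t_i)I_i-m\rfloor^+$ bits.

Consider the ideal system in which control bits are correct and only transmitted codewords are tested. Each transmitted symbol is a fresh draw, whichever codebook it comes from, so the data uses are i.i.d. In particular, the law of $\mathbf B$ does not depend on the strings. By (C1), (C3) and a union bound over checkpoints, the actual system departs from the ideal one with probability $O(1/n)$.

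By Hoeffding's inequality, the following hold except with probability $O(1/n)$:

- The sum of $\imath_i$ over all data uses is within $\frac12\sqrt n\log n$ of its mean.
- Its sum from any checkpoint to the end, which has $O(n^{8/15})$ terms, is within $m/2$ of its mean.

The accumulated density is then below the threshold at the earliest checkpoint and above it at the last. As the increments are bounded, it equals $b_i+O(m)$ at $t_i$. The second message, if nonempty, passes its test, and its length is within $O(m)$ of the density accumulated after $t_i$. Adding the two lengths, and appending $m$ further copies of $\boldsymbol\imath$ to the sum, proves the claim. ∎

**Lemma 2 (Achievability).** Under (1), $\liminf p^*(K,N)\ge F_{\rm in}(\ell')$ for every $\ell'<\ell$.

*Proof.* Fix $T$ and a policy. Each of its finitely many controls $(\mathbf a,V)$ is realized by a time-shared input with $\mathbf I\ge\mathbf a$ and $\operatorname{Cov}(\Lambda\boldsymbol\imath)=V$. The covariances average correctly because $\Lambda\mathbf I(P_S)=r^*\mathbf 1$ for every value of $S$.

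The terminals form the descriptions given by (S2), pad them with zeros, and exchange the lengths $\mathbf L=(L_1,L_2)$ by (C3). They then run Lemma 1 on the undelivered bits in $T$ segments of $n=\lfloor(N-N^{3/4})/T\rfloor$ uses. Segment $k$ uses the input that realizes the $k$th control. Write $\mathbf I_k$ for its mean and $\mathbf B_k$ for the numbers of bits delivered.

The controls are selected as follows. The observed vector $\Lambda(\mathbf L-K\mathbf R)/\sqrt N$ converges in distribution to $\mathbf z_0$. Given the past, $\Lambda(n\mathbf I_k-\mathbf B_k)/\sqrt N$ converges to $\mathcal N(0,V_k/T)$. By Skorokhod's representation, the terminals can use shared randomness to replace each observation by an exactly Gaussian vector that differs from it by $o(1)$ in probability. They feed these Gaussian vectors to the policy. Apart from events of vanishing probability, the resulting states have the law in Definition 2. Moreover,
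$$\mathbf w_N=N^{-1/2}\Big[\mathbf L-K\mathbf R+\sum_k(n\mathbf I_k-\mathbf B_k)\Big]$$
is tight, and $\Lambda\mathbf w_N-\mathbf z_T\to0$ in probability.

There remain $N'\sim N^{3/4}$ uses, and both terminals know the backlog. If $\mathbf s_T\ge0$, then
$$\mathbf L-\sum_k\mathbf B_k\le N'\mathbf c+\sqrt N\,(\mathbf w_N-\ell\mathbf R+o(1)). \tag{2}$$

The set $\{\mathbf w:\Lambda\mathbf w<0\}$ is the interior of the tangent cone at $\mathbf c$. It is the increasing union, as $t\downarrow0$, of the open sets $t^{-1}(\operatorname{int}\mathcal C-\mathbf c)$. So on any compact subset of it, $\mathbf c+t\mathbf w\in\mathcal C$ for all sufficiently small $t$.

Suppose also that $\mathbf z_T\le\ell'\mathbf 1$. Outside an event of arbitrarily small probability, the vector in parentheses in (2) then lies in such a compact subset. This remains true after adding the margin $\sqrt{N'}\log N'=o(\sqrt N)$ required by (C2). Since $\sqrt N/N'\to0$, (C2) delivers the whole backlog in the last $N'$ uses. ∎

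The converse needs two tools. Part (i) below is a two-way form of the bound in [7], with a change of channel like that in [5].

**Lemma 3.**

(i) For any code and any kernels $Q_t(y_j|x_j)$,
$$\Pr\Big[\text{success},\ J_i\ge\sum_{t=1}^N\log\frac{W_j(Y_{jt}|X_t)}{Q_t(Y_{jt}|X_{jt})}+\log N\Big]\le\frac1N .$$

(ii) For each row $\lambda$ of $\Lambda$ there are kernels $Q_1^\lambda,Q_2^\lambda$ such that
$$g_\lambda(x,y)=\sum_{i:\lambda_i>0}\lambda_i\log\frac{W_j(y_j|x)}{Q_j^\lambda(y_j|x_j)}$$
is finite whenever $W(y|x)>0$, and $\mathbb E[g_\lambda|X=x]\le r^*$ for all $x$.

Take any such kernels, put $\mathbf g=(g_\lambda)_\lambda$, and let $\Lambda\mathbf I(P)=r^*\mathbf 1$. Then $Q_j^\lambda(\cdot|x_j)=P_{Y_j|X_j}(\cdot|x_j)$ whenever $\lambda_i>0$ and $P(x_j)>0$, and
$$V(P)=\sum_xP(x)\operatorname{Cov}(\mathbf g\,|X=x). \tag{3}$$

*Proof.* (i) Replace the channel at time $t$ by $Q_t(y_j|x_j)W(y_i|x,y_j)$, choosing undefined conditionals arbitrarily. Denote expectation in the new system by $\tilde{\mathbb E}$. There $(U_j^K,Y_j^N)$, and hence $\hat U_i^K$, is independent of $U_i^K$. On the event in question, the likelihood ratio of the original system to the new one is at most $2^{J_i}/N$. By (S1), the probability of the event is therefore at most
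$$N^{-1}\tilde{\mathbb E}\,2^{J_i-\beta_iK(d_i(U_i^K,\hat U_i^K)-D_i)}\le N^{-1}.$$

(ii) For strictly positive kernels,
$$\mathbb E_P\,g_\lambda=\lambda\cdot\mathbf I(P)+\sum_{i:\lambda_i>0}\lambda_iD(P_{Y_j|X_j}\|Q_j^\lambda\,|\,P_{X_j}). \tag{4}$$
The left side is linear in $P$ and convex in the kernels. Its max-inf equals $\max_P\lambda\cdot\mathbf I(P)=r^*$. The minimax theorem, compactness and lower semicontinuity give kernels with $\max_x\mathbb E[g_\lambda|X=x]\le r^*$. This bound makes $g_\lambda$ finite on the support of $W$, so (4) remains valid.

If $\lambda\cdot\mathbf I(P)=r^*$, the divergences in (4) vanish and $\mathbb E[g_\lambda|X=x]=r^*$ on the support of $P$. Thus $\mathbf g=\Lambda\boldsymbol\imath_P$ almost surely, with constant conditional mean. This gives (3). ∎

From now on, (3) defines $V(P)$ for every $P$. Since $V$ is linear and $\mathbf I$ is concave and continuous, the set of operating pairs is already compact and convex. Hence it equals $\mathcal A_{\rm out}$.

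**Lemma 4 (Converse).** Under (1), $\limsup p^*(K,N)\le F_{\rm out}(\ell'')$ for every $\ell''>\ell$.

*Proof.* Fix a small $\eta>0$, an integer $T$, and then a small $\delta>0$. By adding fewer than $T$ channel uses, we may assume that $T$ divides $N$. Split time into $T$ equal windows, and let $P_k$ be the joint type of the inputs in window $k$.

*Step 1: successful transmissions have nearly optimal types.* Let $\mathcal P$ be the compact set of tuples $(P_1',\dots,P_T')$ with $T^{-1}\sum_k\mathbf I(P_k')\ge\mathbf c$. We claim that
$$\Pr[\text{success},\ (P_1,\dots,P_T)\text{ is at distance at least }\delta\text{ from }\mathcal P]\to0. \tag{5}$$

For a tuple outside $\mathcal P$, there are an index $i$, a number $\gamma>0$ and strictly positive kernels $Q_k$ such that
$$\frac1T\sum_k\sum_xP_k'(x)\,D\big(W_j(\cdot|x)\,\|\,Q_k(\cdot|x_j)\big)<c_i-\gamma$$
throughout a neighborhood of that tuple. Apply Lemma 3(i) with $Q_k$ in window $k$. The sum of log-ratios differs from the sum of their conditional means by a martingale with bounded increments. Also, $J_i/N\to c_i$ in probability. Hence success with types in this neighborhood has vanishing probability. A finite cover gives (5).

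Every tuple in $\mathcal P$ has $\mathbf I(P_k')\in\mathcal F$ for all $k$. Indeed, the average $\mathbf c'\ge\mathbf c$ of these vectors lies in $\mathcal C$, and so does $\mathbf c-t(\mathbf c'-\mathbf c)$ for small $t>0$. Since $\mathcal F$ is a face, it contains $\mathbf c'$, and therefore each term of the average.

*Step 2: the state of the code.* Put $\mathbf s_0=0$ and $\mathbf z_0=\Lambda(\mathbf J-K\mathbf R)/\sqrt N$. Over window $k$, define the increments
$$\Delta\mathbf s=\frac{\mathbf I(P_k)-\mathbf c}{T},\qquad \Delta\mathbf z=-\frac1{\sqrt N}\sum_{t\in\text{window }k}\big(\mathbf g(X_t,Y_t)-\mathbb E[\mathbf g|X_t]\big).$$
By Lemma 3, outside an event of vanishing probability, success implies $\Lambda\mathbf J\le\sum_t\mathbf g(X_t,Y_t)+O(\log N)$. Since $\mathbb E[\mathbf g|X]\le r^*\mathbf 1$, this gives
$$\mathbf z_T\le(\ell+o(1))\mathbf 1. \tag{6}$$
Call a type *admissible* if it is within $\delta$ of $\{P:\mathbf I(P)\in\mathcal F\}$. For small $\delta$, (5) and (6) give
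$$\Pr[\text{success}]\le\Pr[\text{all }P_k\text{ admissible},\ \mathbf s_T\ge-\eta\mathbf 1,\ \mathbf z_T\le(\ell+\eta)\mathbf 1]+o(1). \tag{7}$$

Now modify the input process. If a proposed input pair leaves no way to complete the current window to an admissible type, replace it by a pair that does. This is possible for large $N$, and it leaves unchanged every path on which all types are admissible. So the right side of (7) does not decrease, and we may assume that the types are always admissible.

Condition on the sources and on everything before window $k$. Then $\Delta\mathbf z$ has mean zero and covariance $\mathbb E\,V(P_k)/T$. Azuma's inequality gives $\mathbb E|\Delta\mathbf z|^3=O(T^{-3/2})$, and $|\Delta\mathbf s|=O(1/T)$. By convexity, $(\mathbb E\,\mathbf I(P_k),\mathbb E\,V(P_k))$ is within $\omega(\delta)$ of $\mathcal A_{\rm out}$, where $\omega(\delta)\to0$ as $\delta\to0$.

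*Step 3: comparison with Gaussian steps.* We smooth the value functions of the control problem, a device due to Krylov [13]. Write
$$E_b=\{(\mathbf s,\mathbf z):\mathbf s\ge-b\eta\mathbf 1,\ \mathbf z\le(\ell+b\eta)\mathbf 1\}.$$
Let $u_T$ be a Lipschitz function between the indicators of $E_2$ and $E_3$, and set
$$u_{k-1}(\mathbf s,\mathbf z)=\max_{(\mathbf a,V)\in\mathcal A_{\rm out}}\mathbb E\,u_k\Big(\mathbf s+\frac{\mathbf a-\mathbf c}T,\ \mathbf z+(V/T)^{1/2}\boldsymbol\xi\Big). \tag{8}$$
Let $\tilde u_k$ be the convolution of $u_k$ with a smooth probability density supported in the ball of radius $\eta$. These functions have three properties:

- $\tilde u_T=1$ on $E_1$.
- Their derivatives of order at most three are bounded in terms of $\eta$ alone, since $0\le u_k\le1$.
- For each fixed control, $\tilde u_{k-1}$ dominates the expectation in (8) with $\tilde u_k$ in place of $u_k$, since convolution commutes with translation.

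Compare the increment of the code in window $k$ with the Gaussian step whose control is nearest to $(\mathbb E\,\mathbf I(P_k),\mathbb E\,V(P_k))$. Expand $\tilde u_k$ to first order in $\mathbf s$ and second order in $\mathbf z$. The moment estimates of Step 2 give
$$\mathbb E\,\tilde u_k(\mathbf s_k,\mathbf z_k)\le\mathbb E\,\tilde u_{k-1}(\mathbf s_{k-1},\mathbf z_{k-1})+C_\eta\big(T^{-3/2}+\omega(\delta)/T\big).$$

Sum over $k$ and apply the central limit theorem to $\mathbf z_0$. The function $\tilde u_0$ is an average of translates of $u_0$ by at most $\eta$. The value $u_0$ is approached by policies that use finite nets of $\mathcal A_{\rm out}$. Therefore
$$\limsup p^*(K,N)\le\sup_{\text{policy}}\Pr[(\mathbf s_T,\mathbf z_T)\in E_4]+C_\eta\big(T^{-1/2}+\omega(\delta)\big), \tag{9}$$
where the states on the right are those of Definition 2.

*Step 4: removing the tolerance.* If $\mathcal F=\{\mathbf c\}$, then $\mathbf s_T=0$. Otherwise $\mathbf s_T$ is parallel to $\mathcal F$. If it has a negative coordinate and $\mathbf s_T\ge-4\eta\mathbf 1$, then $|\mathbf s_T|=O(\eta)$. Since $\mathbf c$ is interior to $\mathcal F$, appending $\lceil C\eta T\rceil$ steps with a suitable $\mathbf a\in\mathcal F$ cancels this deficit. Here $C$ depends only on $\mathcal F$ and $\mathbf c$. On all other paths, use $\mathbf a=\mathbf c$ in the extra steps.

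After renormalizing for the new number of steps, the final $\mathbf z$ changes by a vector with second moment $O(\eta+1/T)$. For $4\eta<(\ell''-\ell)/2$, Chebyshev's inequality bounds the supremum in (9) by $F_{\rm out}(\ell'')+O(\eta+1/T)$. Let $\delta\to0$, then $T\to\infty$, then $\eta\to0$. ∎

A TWC has *Shannon's symmetry* [1] if every permutation of $\mathcal X_1$, combined with suitable permutations of $\mathcal Y_1$ and $\mathcal Y_2$, leaves $W$ unchanged. The roles of the terminals may be interchanged.

**Theorem 5 (A Second-Order Joint Source-Channel Coding Theorem).** Under the assumptions of Section II-A and (1),
$$F_{\rm in}(\ell-)\le\liminf p^*(K,N)\le\limsup p^*(K,N)\le F_{\rm out}(\ell+).$$
If $\ell=+\infty$ then $p^*\to1$, and if $\ell=-\infty$ then $p^*\to0$.

In each of the following cases $F_{\rm in}=F_{\rm out}=:F$, so that $p^*(K,N)\to F(\ell)$ at every continuity point of $F$.

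(a) $V(P)$ has the same value $V$ for all $P$ with $\mathbf I(P)\ge\mathbf c$, for example because this $P$ is unique. Then
$$F(\ell)=\Pr[\mathbf Z\le\ell\mathbf 1],\qquad \mathbf Z\sim\mathcal N\big(0,\ r^*\Lambda V_{\rm s}\Lambda^{\mathsf T}+V\big). \tag{10}$$

(b) The channel has Shannon's symmetry.

(c) The channel is a pair of one-way channels: $W(y|x)=W_2(y_2|x_1)W_1(y_1|x_2)$.

*Proof.* The bounds are Lemmas 2 and 4. Under any policy, $\mathbf z_T$ has mean zero and uniformly bounded covariance. Hence $F_{\rm out}(-\infty)=0$, and a constant policy with $\mathbf a=\mathbf c$ gives $F_{\rm in}(+\infty)=1$. The cases $\ell=\pm\infty$ follow because $p^*$ is nondecreasing in $N$.

(a) Take a policy for $\mathcal A_{\rm out}$. Whenever its control would make $\mathbf s_T\ge0$ unreachable, substitute one that does not. Successful paths are unchanged, and now $\mathbf s_T\ge0$ always holds. The average control is an operating pair with $\mathbf a\ge\mathbf c$, so $T^{-1}\sum_kV_k=V$ on every path. For each $\theta$, the sequence
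$$\exp\Big(\sqrt{-1}\,\theta^{\mathsf T}\mathbf z_k+\frac1{2T}\sum_{l\le k}\theta^{\mathsf T}V_l\theta\Big)$$
is a martingale. Thus $\mathbf z_T$ has the law in (10). A one-step policy in $\mathcal A_{\rm in}$ attains the same value.

(b) Let $(\mathbf a,V(P))$ be an operating pair. Permuting the letters of $\mathcal X_1$ in $P$ preserves the law of $\boldsymbol\imath_P$, and hence $\mathbf I(P)$ and $V(P)$. The average $\bar P$ over all permutations is a product distribution. Concavity gives $\mathbf I(\bar P)\ge\mathbf a$, and (3) gives $V(\bar P)=V(P)$. So $\mathcal A_{\rm in}=\mathcal A_{\rm out}$.

(c) In Lemma 3(ii), take the capacity-achieving output distributions as kernels. Then $\operatorname{Cov}(\mathbf g|X=x)$ is a function of $x_1$ plus a function of $x_2$. Replacing $P$ by the product of its marginals preserves $V$ and does not decrease $\mathbf I$. Again $\mathcal A_{\rm in}=\mathcal A_{\rm out}$. ∎

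## III. Closed Forms for Two Classes of TWCs

### 1) Constant Dispersion

In case (a), suppose that $\mathbf c$ is a smooth point with normal $\lambda$. For any $P$ with $\mathbf I(P)\ge\mathbf c$, put
$$\sigma^2=r^*\sum_i\lambda_i^2\operatorname{Var}\jmath_i(U_i)+\operatorname{Var}(\lambda_1\imath_{P,1}+\lambda_2\imath_{P,2}).$$
By Theorem 5, for $0<\epsilon<1$ the largest $K$ with $p^*(K,N)\ge1-\epsilon$ is
$$K=r^*N-\sigma\sqrt N\,\Phi^{-1}(1-\epsilon)+o(\sqrt N). \tag{11}$$

Case (a) also covers the modulo-$q$ channels $Y_j=X_1\oplus X_2\oplus Z_j$ with independent noises, studied in [2]. Uniform kernels satisfy Lemma 3(ii), and $\mathbf g$ then depends on the noise only. The region $\mathcal C$ is a rectangle. Let $v_j$ be the variance of $\log P_{Z_j}(Z_j)$. At the corner of the rectangle, provided the denominators are positive,
$$F(\ell)=\prod_{i=1}^2\Phi\bigg(\frac{\ell R_i}{\sqrt{r^*\operatorname{Var}\jmath_i(U_i)+v_j}}\bigg).$$
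On an edge, only the factor of the binding direction remains.

### 2) A Range of Dispersions

Suppose that $\mathbf c$ is smooth and
$$\mathcal A_{\rm in}=\mathcal A_{\rm out}=\mathcal F\times[\sigma_-^2,\sigma_+^2]. \tag{12}$$
This holds in case (b) when $\mathbf c$ is a smooth extreme point. It also holds in case (c) when $\mathbf c$ is not the corner, since the input of the slack direction can always be taken capacity-achieving. The function below comes from McNamara's diffusion control problem [14]. It appears as an achievability bound for one-way feedback coding in [8].

**Lemma 6.** Under (12) with $\sigma_->0$, we have $F(\ell)=\mathbb E\,\Psi(\ell-z_0)$, where $z_0$ is as in Definition 2 and
$$\Psi(x)=\begin{cases}\dfrac{2\sigma_+}{\sigma_++\sigma_-}\Phi(x/\sigma_+),&x\le0,\\[2mm]1-\dfrac{2\sigma_-}{\sigma_++\sigma_-}\Phi(-x/\sigma_-),&x>0.\end{cases}$$

*Proof.* We may take $\mathbf a_k=\mathbf c$ throughout. The function $\Psi$ is convex for $x\le0$, concave for $x\ge0$, and has a Lipschitz second derivative. Differentiation shows that $u(t,z)=\Psi((\ell-z)/\sqrt t)$ satisfies
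$$u_t=\tfrac12\max_{\sigma_-^2\le v\le\sigma_+^2}v\,u_{zz}.$$
The maximum is attained by $\sigma_+^2$ when $z>\ell$ and by $\sigma_-^2$ otherwise. Taylor expansion in $T$ steps, from $t=1+\eta$ to $t=\eta$, gives
$$\sup_{\text{policy}}\mathbb E\,u(\eta,z_T)=\mathbb E\,u(1+\eta,z_0)+O_\eta(T^{-1/2}).$$
A $T$-step policy can be run in $2T$ steps, so the supremum over $T$ may be restricted to large $T$. As $\eta\to0$, $u(\eta,z)$ tends to the indicator of $z\le\ell$, uniformly outside any neighborhood of $\ell$. Apply this with slightly shifted $\ell$ and use the continuity of $\Psi$. ∎

## IV. The Benefit of Adaptation

### 1) Probability of Excess Distortion

**Theorem 7.** In addition to the assumptions of Section II-A, suppose that exactly one distribution $P^*$ has $\mathbf I(P^*)\ge\mathbf c$, and that $\Sigma=\mathbb E\operatorname{Cov}(\boldsymbol\imath_{P^*}|X)$ is nonsingular. Let (1) hold with $\ell$ finite.

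(i) If some row of $\Lambda$ has two positive entries, every sequence of non-adaptive codes has $\limsup\Pr[\text{success}]<F(\ell)$.

(ii) Otherwise, non-adaptive codes attain $F(\ell)$.

*Proof.* (i) Let $\lambda$ be such a row, and put $h_i=\log(W_j/Q_j^\lambda)$. By Lemma 3(ii), $\mathbf h$ is bounded. For inputs in the support of $P^*$, we have $\mathbf h=\boldsymbol\imath_{P^*}$ and $\mathbf g=\Lambda\mathbf h$.

Condition on the source blocks, which fixes all channel inputs. By (5) with $T=1$, it suffices to consider blocks whose input type is within some $\delta_N\to0$ of $P^*$. The vector
$$\boldsymbol\zeta_N=-N^{-1/2}\sum_t\big(\mathbf h(X_t,Y_t)-\mathbb E[\mathbf h|X_t]\big)$$
is then a normalized sum of bounded independent terms. By the multivariate Berry–Esseen theorem, its law approaches that of $\boldsymbol\zeta\sim\mathcal N(0,\Sigma)$, uniformly over these blocks and over convex sets.

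Outside an event of vanishing probability, success has two consequences:

- By (6), $\mathbf z_0+\Lambda\boldsymbol\zeta_N\le(\ell+o(1))\mathbf 1$. Here we use that $\mathbf g$ and $\Lambda\mathbf h$ differ at only $o(N)$ times.
- By Lemma 3(i), $\boldsymbol\zeta_N\le\mathbf b$, where $\mathbf b=N^{-1/2}(\sum_t\mathbb E[\mathbf h|X_t]-\mathbf J+\mathbf 1\log N)$. This vector is fixed by the sources, and $\lambda\cdot\mathbf b\le\ell-z_{0,\lambda}+o(1)$.

Hence $\limsup\Pr[\text{success}]\le\mathbb E\,G(\ell\mathbf 1-\mathbf z_0)$, with Gaussian $\mathbf z_0$ and the continuous function
$$G(\mathbf x)=\sup_{\mathbf b:\ \lambda\cdot\mathbf b=x_\lambda}\Pr[\boldsymbol\zeta\le\mathbf b,\ \Lambda\boldsymbol\zeta\le\mathbf x].$$
The supremum is attained, because one coordinate of $\mathbf b$ tends to $-\infty$ at either end of the line. The region $\{\Lambda\boldsymbol\zeta\le\mathbf x\}$ has an unbounded edge of negative slope, so every quadrant $\{\boldsymbol\zeta\le\mathbf b\}$ misses an open part of it. As $\Sigma$ is nonsingular, $G(\mathbf x)<\Pr[\Lambda\boldsymbol\zeta\le\mathbf x]$ for every $\mathbf x$. Average over $\mathbf z_0$ and use $V=\Lambda\Sigma\Lambda^{\mathsf T}$ in (10).

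(ii) Fix $\mathbf w$ with $\Lambda\mathbf w<0$, and $t>0$ with $\mathbf c+t\mathbf w\in\mathcal C$. Give each possible description from (S2) its own random codeword. Use a time-shared input of mean $\mathbf c+t\mathbf w$ at $\lfloor\sqrt N/t\rfloor$ times, and one of mean $\mathbf c$ at all other times. Decode by (C1), with each description's own length in the threshold. There are $O(N)$ lengths, so a false acceptance has vanishing probability.

By the central limit theorem, the limiting success probability is at least $\Pr[\mathbf Z'<\ell\mathbf R+\mathbf w]$. Here $\mathbf Z'$ is Gaussian and $\Lambda\mathbf Z'$ has the law in (10). Each row of $\Lambda$ involves only one coordinate. Let $w_i\uparrow0$ for the coordinates involved, and $w_i\to\infty$ for any other. The probability tends to $F(\ell)$. ∎

*Example.* Let the inputs be binary. Terminal 1 receives $X_2$ through an erasure channel with erasure probability $1/2$. Terminal 2 receives $X_1$ through an independent such channel when $X_2=0$, and receives an erasure when $X_2=1$. With $p=\Pr[X_2=1]$,
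$$\mathbf I(P)=\Big(\tfrac{1-p}2H(X_1|X_2=0),\ \tfrac12H(X_2|X_1)\Big).$$
Shannon's bounds coincide, and their curved boundary is $((1-p)/2,H_{\rm b}(p)/2)$ for $0\le p\le1/2$, where $H_{\rm b}$ is binary entropy.

Take uniform binary sources with Hamming distortions such that $\mathbf R=(1/3,H_{\rm b}(1/3)/2)$. Then $r^*=1$, $V_{\rm s}=0$ and $\lambda=(2/\log3)(1,1)$. The unique optimal input has independent components, with $X_1$ uniform and $p=1/3$. Also,
$$\Sigma=\operatorname{diag}\big(\tfrac16,\ \tfrac1{12}\log^23+\tfrac16\log^2\tfrac32\big).$$
By (11), adaptive codes reach success probability $1-\epsilon$ at $\ell\approx0.830\,\Phi^{-1}(1-\epsilon)$. For non-adaptive codes, the bound $G$ requires $b_i\ge\sqrt{\Sigma_{ii}}\,\Phi^{-1}(1-\epsilon)$ for both $i$. For $\epsilon<1/2$ this forces $\ell\ge1.166\,\Phi^{-1}(1-\epsilon)$, a backoff at least 40% larger.

### 2) Expected Distortion

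We return to the criterion of [2]. The converse proof there shows that expected distortions $(D_1,D_2)$ require $K\le r^*N$ at every blocklength. With adaptation, this bound has no penalty of order $\sqrt N$.

**Theorem 8.** Under the assumptions of Section II-A, there are $(K,N)$ codes with $K=\lfloor r^*N\rfloor$ and
$$\mathbb E\,d_i(U_i^K,\hat U_i^K)\le D_i+o(N^{-1/2}),\qquad i=1,2.$$

*Proof.* Put $N'=\lceil N^{3/4}\rceil$ and $K'=\lfloor r^*N'/2\rfloor$. Let $q_i$ be an optimal RD test channel.

Apply the type covering lemma [15] to the first $K-K'$ symbols of source $i$, using the conditional type nearest to $q_i$. This gives a prefix-free description with expected distortion $D_i+O(1/N)$. After padding, its length is
$$\sum_{k\le K-K'}D\big(q_i(\cdot|U_{ik})\,\|\,P_{\hat U_i^*}\big)+O(\log N).$$
The summands are bounded and i.i.d., with mean $R_i$.

Send these descriptions by Lemma 1 for $N-N'$ uses, with an input of mean $\mathbf c$. Use (C2) at $\mathbf c$ for the last $N'$ uses. Except with probability $O(1/N)$, about half of these last uses are needed to finish the descriptions. The number of bits left over in direction $i$ is then
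$$K'R_i+\Delta_i+O(N^{2/5}),$$
where $\Delta_i$ is a centered sum of $O(N)$ independent bounded variables. The sender knows this number, and the receiver learns it by parsing the first description.

Spend these bits on a fixed-rate code for the last $K'$ symbols. By type covering, its distortion exceeds the distortion-rate function by $O(K'^{-1/2}\log K')$, uniformly for rates near $R_i$. That function has derivative $-1/\beta_i$ at $R_i$. Except with probability $O(1/N)$, we have $|\Delta_i|\le\sqrt N\log N=o(K')$. The last $K'$ symbols are independent of $\Delta_i$, so their total conditional expected distortion is at most
$$K'D_i-\Delta_i/\beta_i+o(|\Delta_i|)+O(N^{2/5}).$$
Since $\mathbb E\Delta_i=0$ and $\mathbb E|\Delta_i|=O(\sqrt N)$, the total expected distortion of the block is at most $KD_i+o(\sqrt N)$.

It remains to remove the shared randomness. By Carathéodory's theorem, a mixture of three deterministic codes has the same pair of expected distortions. Terminal 1 can select among them, with accuracy $1/N$, using $O(\log N)$ source symbols set aside for this purpose. It announces its choice by (C3). Shortening the code to make room for this adds $O(N^{-1}\log N)$ to each distortion. ∎

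For comparison, consider uniform binary sources with Hamming distortion on the binary additive TWC of [2], with noise probabilities in $(0,1/2)$. Suppose that $\mathbf c$ is the corner of $\mathcal C$ and $r^*=1/2$. A non-adaptive code amounts to two one-way codes over binary symmetric channels. Kochman, Ordentlich and Polyanskiy [16] proved that such codes, at a fixed bandwidth expansion above one, have expected distortion $\Omega(N^{-1/2})$ above the positive asymptotic limit. Under expected distortion, adaptation therefore improves the order of convergence even on this channel, whose capacity region is a rectangle.

## V. Conclusion

For finite alphabets and coinciding Shannon bounds, the joint source-channel coding theorem of [2] has been refined to second order. The achievability and converse bounds match for channels with constant dispersion, channels with Shannon's symmetry, and pairs of one-way channels. Adaptation can help by moving rate along the tangent of the capacity region, and by choosing among optimal inputs with different variances.

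Two cases remain open. When correlated optimal inputs have variances that time-shared inputs cannot reproduce, we have not shown that $F_{\rm in}$ and $F_{\rm out}$ agree. The second-order behavior of correlated sources is also not treated here.
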